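# Almost Linear Groundings of FO and FO(ID) with Monadically Dependent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A grounder turns a first-order (FO) theory and a finite input structure into a propositional theory with the same solutions. Wittocx, Mariën and Denecker proved that suitable bounds, which decide some ground atoms in advance, never enlarge the grounding of a satisfiable FO problem. The grounding can still have size $u^k$, where $u$ is the number of undecided atoms and $k$ grows with the theory.

We make the exponent independent of the theory under one assumption: the inputs, encoded with their undecided atoms as binary structures, form a monadically dependent class. Every FO theory then has a grounding that consists of the unit clauses for the decided atoms and one formula of size $O(u^{1+\varepsilon})$. This formula has bounded depth and no auxiliary atoms. For a fixed theory, class and $\varepsilon>0$, it is computed in polynomial time.

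The size bound extends to FO(ID), FO with inductive definitions. There we use auxiliary atoms, and defined atoms are treated as undecided unless they are certainly false and their definition is total. For binary input vocabularies and unary expansion predicates the assumption is exact: on the colourings of any other class, some FO theory requires size $\Omega(2^u/u)$.

## 1. Introduction

Many reasoning systems accept a first-order specification and leave the search to a propositional solver. The translation between the two is called grounding. Instantiating a sentence with $k$ variables over $n$ domain elements takes about $n^k$ instances, so the size of the grounding often determines which problems can be attempted.

Wittocx, Mariën, and Denecker (2010) reduce this size with *bounds*: formulas over the input vocabulary that identify instances true in all solutions, or false in all solutions. Their size theorem (Proposition 23) concerns an FO theory that has a solution for the given input. It states that grounding with an atom-based, atom-equal assignment of bounds gives a theory no larger than the ordinary reduced grounding. Vaezipoor, Mitchell, and Mariën (2011) strengthen the comparison to the grounding simplified by unit propagation. Neither guarantee keeps the output close to the number of atoms that the solver must still decide.

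**Example 1.** For $k\ge2$, the following theory asks for a subgraph of a given graph in which all out-degrees are below $k$:

$$\forall x\forall y\,(Sub(x,y)\supset Edge(x,y)),$$
$$\forall x\forall y_1\cdots\forall y_k\,\Big(\bigwedge_i Sub(x,y_i)\supset\bigvee_{i<j}y_i=y_j\Big).$$

The case $k=2$ is the running example of Wittocx et al. (2010). A bound records that $Sub$ is false outside $Edge$. Let the input be a star with $u$ outgoing edges. The empty set is a solution, and so is each single edge, so no bound can decide another atom. Instantiation leaves a clause for each of the $\binom uk$ sets of $k$ edges, and unit propagation removes none of them. Splitting the second sentence into clauses with fewer variables does not apply, because any two variables share a literal.

Good encodings of this particular constraint are known. We show that no special knowledge of the constraint is needed. On planar graphs, for instance, the second sentence can be replaced by any FO sentence about $Sub$ and $Edge$, and a ground formula of size $O(u^{1+\varepsilon})$ over the $u$ edges still suffices.

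The general result is Theorem 10. It assumes that certain binary structures, which record the input and the undecided atoms, form a *monadically dependent* class. This covers nowhere dense instances of any arity. For unary expansion predicates it also covers dense inputs such as linear orders and graphs of bounded twin-width. We prove the following.

- Under this assumption, every FO theory has a grounding of size $O(u^{1+\varepsilon})$, apart from the unit clauses for decided atoms. The estimate does not involve the domain size. No auxiliary atoms are used, so the output is a grounding in the original sense of Wittocx et al.
- The same estimate holds for FO(ID), including non-total definitions. Here auxiliary atoms are used, and $u$ and the assumption also take defined atoms into account (Definition 7).
- On the colourings of any class that is not monadically dependent, one fixed FO theory needs size $\Omega(2^u/u)$. This holds even with the best possible bounds and with auxiliary atoms.

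Section 2 collects the results we cite, and Section 3 states the main theorem. Section 4 proves it for FO and Section 5 for FO(ID). Section 6 gives the lower bound. Related work and conclusions follow.

## 2. Preliminaries

### 2.1 First-Order and Propositional Logic

Vocabularies are finite and relational. A function symbol is replaced by its graph, with sentences stating that this graph is a function. A vocabulary or structure is *binary* if all arities are one or two. Structures are finite and nonempty. A *colouring* of a structure is an expansion by unary relations, called *colours*.

Propositional formulas are built from literals, $\top$ and $\bot$ by conjunctions and disjunctions of two or more arguments. The *size* of a formula or theory is its number of occurrences of atoms and truth constants. *Depth* is the nesting depth of connectives. A formula or circuit without negation is *monotone*.

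We write $f=g^{o(1)}$ if $f=O(g^\eta)$ for every $\eta>0$, and $g^{1+o(1)}$ for $g\cdot g^{o(1)}$. Both are used only as upper bounds.

### 2.2 Monadic Dependence

The *trace* of a set $E$ on $A$ is $E\cap A$. A family of sets *shatters* $A$ if every subset of $A$ is the trace of a member. Its *VC-dimension* is the largest size of a shattered set. Formulas in this subsection may mention colours.

**Definition 1.** A class $\mathcal B$ of structures over a common vocabulary is *monadically dependent* if, for every formula $\varphi(x,y)$, the family of sets $\{a\mid\varphi(a,b)\}$ has bounded VC-dimension over all colourings of members of $\mathcal B$.

Equivalently, no FO transduction produces all graphs from $\mathcal B$. The property is preserved by transductions, including those that copy the domain a fixed number of times (Baldwin & Shelah, 1985).

A graph class is *nowhere dense* if for every $r$ there is a $t$ such that no member contains a subdivision of $K_t$ whose paths have length at most $r$. Binary structures with nowhere dense Gaifman graphs are monadically dependent, and the two notions coincide for graph classes closed under subgraphs (Adler & Adler, 2014). Classes of bounded twin-width are also monadically dependent (Bonnet et al., 2022).

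In the next two theorems, $\mathcal B$ is monadically dependent and $A$ is any subset of any colouring of a member of $\mathcal B$.

**Theorem 2** (Baldwin & Shelah, 1985; Sauer, 1972). *For every formula $\varphi(x,\bar y)$ there is a constant $d$ such that the sets $\{a\mid\varphi(a,\bar b)\}$ have at most $(2+|A|)^d$ traces on $A$.*

**Theorem 3** (Dreier et al., 2026a). *Fix formulas $\varphi_1(x,y),\dots,\varphi_l(x,y)$. As $x$ ranges over the domain, the tuple of sets $\{a\in A\mid\varphi_i(x,a)\}$, $i\le l$, takes $(1+|A|)^{1+o(1)}$ values.*

Theorem 2 of the cited paper states this for neighbourhoods in graphs. To obtain the form above, apply it to the bipartite graphs that join $x$ to the $i$th copy of $a$ when $\varphi_i(x,a)$ holds. These graphs are a transduction of $\mathcal B$.

### 2.3 Set Systems

**Theorem 4** (Vapnik & Chervonenkis, 1971). *For all $d$ and $\gamma>0$ there is an $s$ with the following property. For every family of VC-dimension at most $d$ on a finite nonempty set $Q$, there is a sequence of $s$ elements of $Q$ in which the frequency of each member $E$ is within $\gamma$ of $|E|/|Q|$.*

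A set *separates* two points if it contains exactly one of them.

**Theorem 5** (Welzl, 1988; Chazelle & Welzl, 1989). *Fix $c$ and $d>1$. Suppose that any $j\ge1$ sets of a family on $n$ points divide the points into at most $cj^d$ classes. Then the points can be ordered, in polynomial time, so that each set separates $O(n^{1-1/d}\log 2n)$ consecutive pairs.*

## 3. Model Expansion and Grounding

Let $T$ be an FO(ID) theory over a vocabulary $\Sigma$, that is, a finite set of FO sentences and inductive definitions. The semantics of definitions is recalled in Section 5. Let $\sigma\subseteq\Sigma$ be the input vocabulary. Like Wittocx et al. (2010), we assume that no input predicate is defined and that no predicate is defined in two definitions.

An *input* is a $\sigma$-structure $I$ with domain $D$. A *solution* is a model of $T$ that expands $I$. An *expansion atom* is an atom $P(\bar d)$ with $P\in\Sigma\setminus\sigma$ and $\bar d$ in $D$.

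### 3.1 Groundings and Bounds

**Definition 6.** A *grounding* of $T$ for $I$ is a propositional FO(ID) theory over the expansion atoms and possibly some auxiliary atoms, such that restriction to the expansion atoms is a bijection from its models to the solutions.

**Definition 7.** *Bounds* for $T$ consist of two $\sigma$-formulas $P^{\rm ct}(\bar x)$ and $P^{\rm cf}(\bar x)$ for each expansion predicate $P$, such that $T$ entails
$$\forall\bar x\,(P^{\rm ct}(\bar x)\supset P(\bar x))\quad\text{and}\quad\forall\bar x\,(P^{\rm cf}(\bar x)\supset\neg P(\bar x)).$$
An atom $P(\bar d)$ is *certainly true* if $I\models P^{\rm ct}(\bar d)$ and *certainly false* if $I\models P^{\rm cf}(\bar d)$. In either case it is *decided*. The set of corresponding unit clauses is $\mathrm{Units}(I)$.

The *live* atoms are the undecided expansion atoms together with the atoms of defined predicates, excluding certainly false atoms of total definitions.

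These bounds are the atomic part of an atom-equal c-map of Wittocx et al., and their refinement algorithm is one way to find them. For an FO theory, live simply means undecided. A certainly true defined atom remains live because it still needs a derivation. A definition not known to be total may be treated as non-total.

If an atom is both certainly true and certainly false, then $\bot$ is a grounding. We exclude this case from now on.

### 3.2 Bound Structures

**Definition 8.** The *bound structure* $B(I)$ is the following binary structure. Its domain consists of $D$, the live atoms, and the true input atoms of arity other than one or two. Its relations are:

- the set $D$, and the unary and binary relations of $I$;
- for every other predicate $P$, the set of elements that are atoms over $P$;
- for every position $i$, a relation linking each such atom to its $i$th argument.

A quantifier-free formula $\mathrm{At}_P(a,\bar x)$ expresses that the element $a$ is the atom $P(\bar x)$. We also define the *live graph* of $I$. It has vertex set $D$ and joins two elements if they occur together in a true input atom or a live atom.

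**Proposition 9.** *The bound structures of a class $\mathcal K$ of inputs are monadically dependent in each of the following cases.*

1. *$\sigma$ is binary, $\mathcal K$ is monadically dependent, and all expansion predicates are unary.*
2. *The live graphs of $\mathcal K$ form a nowhere dense class.*

*Proof.* In the first case, $B(I)$ is obtained from $I$ by a transduction with one extra copy of $D$ per expansion predicate.

In the second case, let $a$ be the largest arity in $\Sigma$. The Gaifman graph of $B(I)$ is contained in the live graph extended by new vertices, each adjacent only to a clique of at most $a$ old vertices. In a subdivision of $K_t$ with $t>a+1$, no new vertex is a branch vertex. A new vertex on a path can be bypassed, since its two neighbours are adjacent. Hence these Gaifman graphs are nowhere dense. □

**Theorem 10.** *Fix an FO(ID) theory $T$ with bounds, a class $\mathcal K$ of inputs whose bound structures are monadically dependent, and $\varepsilon>0$. Given $I\in\mathcal K$ with at most $u$ live atoms, $u\ge1$, one can compute in polynomial time a theory $R$ of size $O(u^{1+\varepsilon})$ such that $R\cup\mathrm{Units}(I)$ is a grounding of $T$ for $I$.*

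*If $T$ is an FO theory, then $R$ is a single formula of bounded depth that contains only live atoms.*

The constants and the degree of the polynomial depend on $T$, its bounds, $\mathcal K$ and $\varepsilon$. The unit clauses need not be sent to a solver, since the bounds already describe them. If they are counted, the theorem compares our output with every other grounding.

**Corollary 11.** *In Theorem 10, suppose that a solution exists. Then the size of $R\cup\mathrm{Units}(I)$ exceeds the minimum size of a grounding of $T$ for $I$ by $O(u^{1+\varepsilon})$.*

*Proof.* Every grounding mentions every decided atom. Otherwise we could flip that atom in a model and obtain a solution violating its bound. So every grounding has size at least $|\mathrm{Units}(I)|$. □

For FO theories, returning the smaller of our grounding and that of Wittocx et al. also retains their guarantee on each individual input.

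## 4. Grounding with Bounds

Instantiation treats each value of a quantified variable separately. We instead divide the values into a few groups. For each group, the sentence splits into pieces that depend on few live atoms and pieces of smaller quantifier rank. Sections 4.1 and 4.2 construct the groups, and Section 4.3 carries out the recursion.

Fix a monadically dependent class $\mathcal B$ of binary structures. Let $B\in\mathcal B$ have domain $V$.

We call a constructed relation *definable* if one fixed formula defines it in a colouring of $B$. The colours may depend on all data of the construction, but the formula may not. A partition is definable if its equivalence relation is. A family $E(x)$, $x\in V$, is definable if the relation $y\in E(x)$ is. We write $E(A)$ for $\bigcup_{x\in A}E(x)$. Constants depend on $\mathcal B$ and on the formulas, and never on the choice of colours.

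### 4.1 Definable Partitions

**Lemma 12.** *Let $\mathcal P$ be a definable partition with $p$ parts, let $E_1,\dots,E_l$ be definable families, and let $A\subseteq V$. Record for each $x$ the traces $E_i(x)\cap A$ and the sets of parts met by the $E_i(x)$. There are $(p+|A|)^{1+o(1)}$ different records. Grouping elements by any fixed selection of these entries gives a definable partition.*

*Proof.* Apply Theorem 3 to $A$ together with one element of each part. Use the formulas "$y\in E_i(x)$" and "$E_i(x)$ meets the part of $y$". Equality of entries is expressible with a colour for $A$. □

Let $\rho(x,w)$ list the truth values of $x=w$ and of $R(x,w)$ and $R(w,x)$ for all binary symbols $R$. Let $\lambda$ be the number of possible lists. The *row* of $x$ on $W\subseteq V$ is the restriction of $\rho(x,\cdot)$ to $W$. Put
$$\delta(x,z)=\{w\in V\mid\rho(x,w)\ne\rho(z,w)\}.$$
Given a partition $\mathcal P$, the *distance* between $x$ and $z$ is the number of parts met by $\delta(x,z)$. It is symmetric and satisfies the triangle inequality.

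**Lemma 13.** *For a definable partition $\mathcal P$ with $p$ parts, there is a constant $h$ such that every set $Z$ with pairwise distances greater than $h$ has size $p^{1+o(1)}$.*

*Proof.* We first determine $h$, allowing arbitrary sets $Z,Y\subseteq V$. Divide $Z$ into *$Y$-classes* according to the rows on $Y$.

The sets $\{x\mid\rho(x,w)=a\}$, for $w\in V$ and lists $a$, have bounded VC-dimension. In each $Y$-class $Q$, choose a sample $q_1,\dots,q_s$ for these sets by Theorem 4, with $\gamma=1/(2\lambda)$. Let $\mu_Q(w)$ be the most frequent value among the $\rho(q_j,w)$, with ties broken by a fixed order on lists. Then
$$|\{x\in Q\mid\rho(x,w)=\mu_Q(w)\}|\ge|Q|/(2\lambda)\quad\text{for all }w.\tag{1}$$
For $z\in Q$, put $E(z)=\{w\mid\rho(z,w)\ne\mu_Q(w)\}$. Put $E(z)=\emptyset$ for $z\notin Z$. This family is definable. It uses colours for $Z$ and $Y$, and $s$ more colours, of which the $j$th marks the $j$th sample element of every class.

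A *grid of order $t$* consists of elements $z_1,\dots,z_t$, distinct parts $P_1,\dots,P_t$, and elements $w_{ij}\in P_j$ such that $w_{ij}\in E(z_{i'})$ exactly when $i=i'$. The $w_{ij}$ are then distinct. Colour any subset of them and consider the formula

> some coloured element of $E(y)$ lies in the part of $x$.

For $x\in P_j$ and $y=z_i$, it holds exactly when $w_{ij}$ is coloured. A suitable colouring therefore gives it VC-dimension at least $\lfloor\log_2t\rfloor$. By monadic dependence, there is a constant $t\ge2$ such that no grid of order $t$ exists, whatever $Z$ and $Y$ are. Set $h=2t$.

Now let $Z$ have pairwise distances greater than $h$, and let $n=|Z|\ge2$. By Lemma 12, the set of parts met by $E(z)$ takes at most $g=p^{1+o(1)}$ values, with $g$ independent of $Y$. Call $z$ *wide* if $E(z)$ meets at least $t$ parts. Elements $z,z'$ of one $Y$-class satisfy $\delta(z,z')\subseteq E(z)\cup E(z')$. So each class contains at most one element that is not wide.

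Suppose that there are at most $n/2$ classes. Then there is a set $Z'$ of at least $n/(2g)$ wide elements whose sets $E(z)$ all meet the same parts. Fix $t$ of these parts, $P_1,\dots,P_t$, and choose $w_{z,j}\in E(z)\cap P_j$ for $z\in Z'$.

We claim that some $w$ belongs to $E(z)$ for at least $|Z'|/t^3$ elements $z\in Z'$. If not, draw $z_1,\dots,z_t$ independently and uniformly from $Z'$. For $i\ne i'$ and any $j$, the event $w_{z_i,j}\in E(z_{i'})$ has probability below $1/t^3$. There are fewer than $t^3$ such events, so some outcome avoids them all. That outcome is a grid of order $t$, a contradiction.

Add this $w$ to $Y$. By (1), every $z$ with $w\in E(z)$ loses at least a $1/(2\lambda)$ fraction of its class. Hence the nonnegative quantity
$$\sum_{z\in Z}\ln|\text{the $Y$-class of }z|$$
decreases by at least $n/(4\lambda gt^3)$. For $Y=\emptyset$ it equals $n\ln n$. Thus some $Y$ of size at most $4\lambda gt^3\ln n$ yields more than $n/2$ classes.

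By Theorem 3, there are $(1+|Y|)^{1+o(1)}$ classes. For every $0<\eta<1$ we obtain $n=O(p^{1+\eta}n^\eta)$, and so $n=p^{1+o(1)}$. □

**Lemma 14.** *For a definable partition $\mathcal P$ with $p$ parts, there are a constant $\ell$, a definable partition $\mathcal Q$ with $p^{1+o(1)}$ parts, and a definable map $x\mapsto x^*$ with the following property. Put $N(x)=\{x\}\cup\delta(x,x^*)$. For every part $A$ of $\mathcal Q$, the map is constant on $A$ and $N(A)$ meets at most $\ell$ parts of $\mathcal P$.*

*Proof.* Greedily choose a maximal set $Z$ with pairwise distances greater than $h$. By Lemma 13, $|Z|=p^{1+o(1)}$. Group the elements $x\in V$ by the set of members of $Z$ within distance $h$ of $x$. Distance at most $h$ is definable, so Lemma 12 gives a definable partition into $p^{1+o(1)}$ groups.

By maximality, every $x$ is within distance $h$ of some member of $Z$. Two elements of one group are therefore at distance at most $2h$. Mark one element of each group with a colour, and let $x^*$ be the marked element in the group of $x$. Then $N(x)$ meets at most $\ell=2h+1$ parts of $\mathcal P$.

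Finally, let $\mathcal Q$ group the elements by $x^*$ and by the set of parts met by $N(x)$. Lemma 12, applied with the set of marked elements, bounds its size. □

### 4.2 Chains

**Definition 15.** An *$r$-chain* is a sequence $X_0\subseteq\dots\subseteq X_r\subseteq V$. It has *width at most $k$* if, for each $i<r$, the elements of $X_i$ have at most $k$ different rows on $V\setminus X_{i+1}$.

The termwise union of $\ell$ chains of width at most $k$ has width at most $\ell k$.

**Example 2.** In a graph, the successive distance neighbourhoods of a vertex set form a chain of width one. In a linear order, the constant sequence on an interval is such a chain.

In this subsection, $U\subseteq V$ is arbitrary, and $m,u$ are integers with $|U|\le u$ and $1\le m\le u$. Later, $U$ will consist of live atoms.

**Lemma 16.** *For every $r$ there is a constant $k\ge1$ such that, for all $B,U,m,u$, there are a definable partition $\mathcal P$ with $m\,u^{o(1)}$ parts and definable families $\{x\}=X_0(x)\subseteq\dots\subseteq X_r(x)$ satisfying:*

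1. *for every subset $A$ of a part, the chain $X_0(A),\dots,X_r(A)$ has width at most $k$;*
2. *$|X_r(x)\cap U|\le ku/m$ for every $x$.*

*Proof.* We use induction on $r$. For $r=0$, take the partition with one part and $k=1$.

Assume that $\mathcal P$, the $X_i$ and $k$ are given for $r$. For $S\subseteq U$, let $\mathcal P_S$ refine $\mathcal P$ by the trace $X_r(x)\cap S$. One formula defines $\mathcal P_S$ for all $S$. Lemma 14 therefore supplies a constant $\ell$ before we choose $S$.

Consider the sets
$$\big(U\cap X_r(\{x\}\cup\delta(x,z))\big)\setminus\big(X_r(w_1)\cup\dots\cup X_r(w_\ell)\big)\tag{2}$$
for $x,z,w_1,\dots,w_\ell\in V$. By Theorem 2, their number is polynomial in $u$. Call such a set *large* if it has at least $u/m$ elements. In any nonempty collection of large sets, some element of $U$ belongs to at least a $1/m$ fraction. Greedy choice thus gives a set $S\subseteq U$ of size $O(m\log2u)$ that meets every large set.

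By Lemma 12, $\mathcal P_S$ has $m\,u^{o(1)}$ parts. Apply Lemma 14 to it, obtaining $N$ and a partition $\mathcal Q$ with $m\,u^{o(1)}$ parts. For $r+1$ we use $\mathcal Q$ and the definable families
$$X'_0(x)=\{x\},\qquad X'_{i+1}(x)=X_i(N(x))\quad(0\le i\le r).$$

Let $A$ be a subset of a part of $\mathcal Q$. Outside $X'_1(A)=N(A)$, all $x\in A$ have the row of their common $x^*$. The rest of the chain is the union of the chains $X_i(N(A)\cap P)$, over at most $\ell$ parts $P$ of $\mathcal P_S$. Each of these has width at most $k$, so the whole chain has width at most $\ell k$.

For the second property, fix $x$. Choose $w_1,\dots,w_\ell$ to represent all parts of $\mathcal P_S$ met by $N(x)$, with repetitions if necessary. Every $w\in N(x)$ has $X_r(w)\cap S=X_r(w_j)\cap S$ for some $j$. Hence the set (2) with $z=x^*$ misses $S$ and is not large. It follows that $|X'_{r+1}(x)\cap U|\le(\ell k+1)u/m$. □

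Lemma 16 controls the intersection with $U$ only for chains that start at a single element. We next merge these chains into few groups while keeping the intersection small.

**Proposition 17.** *For all $r$ and $\eta>0$ there is a constant $k$ such that, given $B,U,m,u$, one can compute in polynomial time $O(mu^\eta)$ $r$-chains of width at most $k$ whose first sets cover $V$ and whose last sets each contain at most $ku/m$ elements of $U$.*

*Proof.* Take $\mathcal P$, the $X_i$ and a constant $k_0$ from Lemma 16. Identify elements that lie in the same part and have the same trace $X_r(x)\cap U$. By Lemma 12, this leaves $u^{1+o(1)}$ points.

On these points, consider the parts of $\mathcal P$ and the sets $F_w=\{x\mid w\in X_r(x)\}$ for $w\in U$. By Theorem 3, any $j$ of these sets divide the points into $j^{1+o(1)}$ classes. Theorem 5, with $d$ close enough to one, gives an order in which each set separates at most $b=O(u^{\eta/2})$ consecutive pairs.

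Let the weight of a consecutive pair be the number of $w\in U$ for which $F_w$ separates it. The total weight is at most $ub$. Scan the order and cut it into intervals. Cut whenever the part changes, and whenever the next pair would raise the weight inside the current interval above $u/m$.

There are at most $|\mathcal P|b$ cuts of the first kind. A cut of the second kind, together with the interval it closes, accounts for weight greater than $u/m$. So there are at most $mb$ of these, and $O(mu^\eta)$ intervals in all.

Let $A\subseteq V$ correspond to an interval, and let $x$ represent its first point. The chain $X_0(A),\dots,X_r(A)$ starts at $A$ and has width at most $k_0$. If $w\in U$ lies in $X_r(A)\setminus X_r(x)$, then $F_w$ separates a pair inside the interval. Hence $|X_r(A)\cap U|\le(k_0+1)u/m$.

Apart from Theorem 5, the construction uses only greedy choices and the evaluation of fixed formulas. It therefore runs in polynomial time. □

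### 4.3 Splitting Formulas along Chains

We now add finitely many unary symbols, called *unknowns*, whose interpretation is left open. A formula is *positive* if it is in negation normal form and no unknown is negated. Colours and the relations of $B$ may be negated.

An $r$-chain of width at most $k$ is described by a bounded number of colours. These are the sets $X_i$ and, for $i<r$:

- the classes $C_{i1},\dots,C_{ik}$ of $X_i$ by rows on $V\setminus X_{i+1}$, some possibly empty;
- for each class and list $a$, the set $W_{ija}\subseteq V\setminus X_{i+1}$ on which the row of $C_{ij}$ has value $a$.

For $x\in X_i$ and $y\notin X_{i+1}$,
$$\rho(x,y)=a\iff\bigvee_j\big(C_{ij}(x)\wedge W_{ija}(y)\big).\tag{3}$$
A formula is *inner* if each of its quantifiers is relativised to one of $X_0,\dots,X_r$.

**Lemma 18.** *Fix $k$ and $r$. Let $\varphi(\bar x,\bar y)$ be positive of quantifier rank at most $q$, and let $0\le i$ and $i+2^q\le i'\le r$. There is a combination by $\wedge$ and $\vee$ of inner positive formulas $\alpha(\bar x)$ and positive formulas $\beta(\bar y)$, all of rank at most $q$, with the following property. It is equivalent to $\varphi$, for all interpretations of the unknowns, whenever the colours describe an $r$-chain of width at most $k$, the entries of $\bar x$ lie in $X_i$, and those of $\bar y$ lie outside $X_{i'}$.*

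*Proof.* We use induction on $\varphi$. A literal with all its variables in $\bar x$, or all in $\bar y$, already has the required form. Any other literal is determined by some $\rho(x,y)$, and (3) applies. Conjunction and disjunction are immediate.

Let $\varphi=\exists z\,\chi$, and put $e=i+2^{q-1}$. Split the quantifier into the cases $z\in X_e$ and $z\notin X_e$.

In the first case, apply the induction hypothesis to $\chi$ with indices $(e,i')$ and with $z$ added to $\bar x$. Write the result as $\bigvee_s(\alpha_s(\bar x,z)\wedge\beta_s(\bar y))$. This case then becomes
$$\bigvee_s\Big(\exists z\,\big(X_e(z)\wedge\alpha_s(\bar x,z)\big)\wedge\beta_s(\bar y)\Big).$$
In the second case, use indices $(i,e)$ and add $z$ to $\bar y$. The quantifier, relativised to the complement of $X_e$, moves onto the formulas $\beta_s$ in the same way.

For a universal quantifier, use conjunctive normal form. All steps preserve positivity and keep the rank at most $q$. □

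A monotone propositional formula *represents* a positive sentence *on $U$* if its atoms have the form $K(a)$, with $K$ an unknown and $a\in U$, and it agrees with the sentence whenever the unknowns are interpreted by subsets of $U$.

**Theorem 19.** *Fix a positive sentence $\varphi$ and $\varepsilon>0$. Given a colouring of $B\in\mathcal B$ and $U\subseteq V$, one can compute in polynomial time a monotone formula of bounded depth and size $O(u^{1+\varepsilon})$ that represents $\varphi$ on $U$, where $u=\max(1,|U|)$.*

*Proof.* We use induction on the quantifier rank $q$, for all finite sets of colours and all $\varepsilon$ at once. A sentence of rank zero is a truth constant. For $q\ge1$, it suffices to treat sentences that begin with a quantifier. We prove the following claim by a second induction, on $j\ge0$.

> Fix such a positive sentence of rank at most $q$, an integer $\kappa\ge1$ and $\eta>0$. For all integers $m\ge1$ and all $U$ with $|U|\le\kappa m^j$, it has a representation on $U$ of bounded depth and size $O(m^{j+1+\eta})$.

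For $j=0$, the sentence is a monotone function of a bounded number of atoms. Evaluate it on all assignments and output a monotone disjunctive normal form.

Let $j\ge1$, and suppose that the sentence is $\exists x\,\psi(x)$. Put $r=2^{q-1}$. Apply Proposition 17 with $\kappa m^j$ as the upper bound on $|U|$ and exponent $\eta/(2j)$. We obtain $O(m^{1+\eta/2})$ chains of width at most $k$, each with $|X_r\cap U|\le k\kappa m^{j-1}$.

Apply Lemma 18 to $\psi$ with indices $(0,r)$ and empty $\bar y$. Since the first sets of the chains cover $V$, the sentence is equivalent to
$$\bigvee_{\text{chains}}\ \bigvee_s\Big(\exists x\,\big(X_0(x)\wedge\alpha_s(x)\big)\wedge\beta_s\Big).\tag{4}$$
Each disjunct is evaluated with the colours of its own chain. The finitely many formulas $\alpha_s$ and $\beta_s$ are fixed and have rank at most $q-1$.

Because $\alpha_s$ is inner, the first conjunct depends only on the values of the unknowns in $X_r$. It is therefore enough to represent it on $X_r\cap U$. The claim for $j-1$ does so in size $O(m^{j+\eta/2})$. The induction hypothesis on $q$ represents $\beta_s$ on all of $U$, also in size $O(m^{j+\eta/2})$.

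Substituting these formulas in (4) gives size $O(m^{j+1+\eta})$ and adds two to the depth. A universal sentence is treated dually. This proves the claim.

Now choose $j\ge2/\varepsilon$, $m=\lceil u^{1/j}\rceil$ and $\kappa=\eta=1$. The size is $O(m^{j+2})=O(u^{1+\varepsilon})$. The recursion has bounded depth and polynomial branching, and each call takes polynomial time. □

### 4.4 Inserting the Bounds

We apply Theorem 19 to the bound structures, with $U$ the set of live atoms and with two unknowns, $Pos$ and $Neg$.

A $\sigma$-formula is translated to $B(I)$ by relativising its quantifiers to $D$ and replacing each atom $P(\bar x)$ of arity other than one or two by $\exists a\,\mathrm{At}_P(a,\bar x)$. We read the bounds in this way.

For a $\Sigma$-formula $\varphi$ in negation normal form, define $\varphi^\circ$ by treating quantifiers and input literals as above and translating expansion literals by
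$$P(\bar x)^\circ=\exists a\,(\mathrm{At}_P(a,\bar x)\wedge Pos(a))\ \vee\ \big(P^{\rm ct}(\bar x)\wedge\neg\exists a\,\mathrm{At}_P(a,\bar x)\big),$$
$$(\neg P(\bar x))^\circ=\exists a\,(\mathrm{At}_P(a,\bar x)\wedge Neg(a))\ \vee\ \big(P^{\rm cf}(\bar x)\wedge\neg\exists a\,\mathrm{At}_P(a,\bar x)\big).$$
After negations are pushed inward, $\varphi^\circ$ is positive. It reads a literal over a live atom from $Pos$ or $Neg$. Every other expansion atom is decided, and its value is read from the bounds.

*Proof of Theorem 10 for FO.* Let $\varphi$ be the conjunction of $T$, in negation normal form. Represent $\varphi^\circ$ on $U$ by Theorem 19. Obtain $R$ by replacing each $Pos(a)$ by $a$ and each $Neg(a)$ by $\neg a$.

Let $M$ expand $I$ and satisfy $\mathrm{Units}(I)$. Interpret $Pos$ by the live atoms true in $M$ and $Neg$ by those false in $M$. Each translated literal then has its value in $M$, so $M\models R$ if and only if $M\models\varphi$. Since every solution satisfies $\mathrm{Units}(I)$, the theory $R\cup\mathrm{Units}(I)$ is a grounding. □

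## 5. Inductive Definitions

Definitions raise two difficulties. Replacing a rule body by a classically equivalent formula can change the semantics. Moreover, each ground head has its own body, and treating the bodies separately would cost another factor $u$. The monotonicity in Theorem 19 resolves the first difficulty, and the small depth resolves the second.

### 5.1 Semantics

After merging rules, a definition $\Delta$ has one rule $\forall\bar x\,(P(\bar x)\leftarrow\varphi_P(\bar x))$ per defined predicate, with its body in negation normal form. We use the alternating fixpoint form of the well-founded semantics (Van Gelder, 1993; Denecker & Ternovska, 2008).

Fix a structure $M$. Let $H$ be the set of ground atoms defined by $\Delta$, and $J$ the set of those true in $M$. For $X,Y\subseteq H$, let $\Phi(X,Y)$ contain the heads whose bodies are true under the following evaluation:

- a positive literal $a$ with $a\in H$ is true if $a\in X$;
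- a negative literal $\neg a$ with $a\in H$ is true if $a\notin Y$;
- all other literals are evaluated in $M$.

Let $\Gamma(Y)$ be the least fixpoint of $\Phi(\cdot,Y)$. The operator $\Gamma$ reverses inclusion. Let $L$ be the least fixpoint of $\Gamma\circ\Gamma$. Then $M\models\Delta$ if and only if $L=\Gamma(L)=J$. The definition is *total* if $L=\Gamma(L)$ for every $M$.

### 5.2 Removing Certainly False Heads

From now on, $M$ expands $I$ and satisfies $\mathrm{Units}(I)$. Let $F$ be the set of atoms of $H$ that are not live. Then $F\cap J=\emptyset$, and $F$ is empty unless $\Delta$ is total.

On subsets of $H'=H\setminus F$, put $\Phi'(X,Y)=\Phi(X,Y)\setminus F$. Define $\Gamma'$ and $L'$ from $\Phi'$ as above.

**Lemma 20.** *$M\models\Delta$ if and only if $L'=\Gamma'(L')=J$ and $\Phi(J,J)\cap F=\emptyset$.*

*Proof.* The case $F=\emptyset$ is trivial, so assume that $\Delta$ is total. Comparing the fixpoint iterations gives $\Gamma'(Y)\subseteq\Gamma(Y)$, with equality whenever $\Gamma(Y)$ avoids $F$.

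Suppose that $M\models\Delta$. Then $\Gamma(J)=J$, so $\Phi(J,J)=J$ and $\Gamma'(J)=J$. Put $Y=\Gamma'(L')$. We have $L'\subseteq J\subseteq Y$. Hence $\Gamma(Y)\subseteq\Gamma(J)=J$ avoids $F$, and $\Gamma(Y)=\Gamma'(Y)=L'$. Since $Y\subseteq\Gamma(L')$, it follows that $\Gamma(\Gamma(L'))\subseteq L'$. Thus $J=L\subseteq L'$, and both conditions hold.

Conversely, the two conditions give $\Phi(J,J)=J$. Therefore $\Gamma(J)\subseteq J=\Gamma'(J)\subseteq\Gamma(J)$. So $J$ is a fixpoint of $\Gamma$, which implies $L\subseteq J\subseteq\Gamma(L)$. Totality makes these three sets equal. □

For a total definition, the condition $\Phi(J,J)\cap F=\emptyset$ is expressed by the FO sentences
$$\forall\bar x\,\big(P^{\rm cf}(\bar x)\supset\neg\varphi_P(\bar x)\big),\tag{5}$$
one for each defined predicate.

### 5.3 Grounding All Bodies Together

**Lemma 21.** *One can compute in polynomial time a monotone circuit with $O(u^{1+\varepsilon})$ binary gates and inputs $Pos(b),Neg(b)$, $b\in U$, that has for each $a=P(\bar d)\in H'$ a node $o_a$ computing $\varphi_P^\circ(\bar d)$.*

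*Proof.* Introduce a third unknown $Sel$, and consider the positive sentence
$$\bigvee_P\exists a\exists\bar x\,\big(Sel(a)\wedge\mathrm{At}_P(a,\bar x)\wedge\varphi_P^\circ(\bar x)\big),$$
where $P$ ranges over the predicates defined by $\Delta$. For $Sel=\{P(\bar d)\}$, it is equivalent to $\varphi_P^\circ(\bar d)$.

Theorem 19 represents it by a formula of bounded depth and size $s=O(u^{1+\varepsilon/2})$. Replace each connective by a balanced binary tree. The result has $O(s)$ nodes and depth $O(\log2s)$.

Make one base copy of this tree, with all $Sel$ leaves set to $\bot$. For each $a\in H'$, copy only the nodes on paths from a leaf $Sel(a)$ to the root, and set the copies of those leaves to $\top$. All other children of copied nodes are taken from the base copy. Let $o_a$ be the copied root, or the base root if $Sel(a)$ does not occur. This node computes the formula with $Sel=\{a\}$.

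Each leaf is used for at most one $a$. The total number of nodes is therefore $O(s\log2s)=O(u^{1+\varepsilon})$. □

*Proof of Theorem 10.* Treat the sentences of $T$, together with the sentences (5) for the total definitions, as in Section 4.4. This gives a formula that is equivalent to them under $\mathrm{Units}(I)$.

For each definition $\Delta$, take the circuit of Lemma 21 and introduce a new atom for every gate. Read the inputs $Pos(b)$ and $Neg(b)$ as $b$ and $\neg b$. The ground definition $\Delta_g$ has a rule $g\leftarrow g_1\wedge g_2$ or $g\leftarrow g_1\vee g_2$ for each gate, and a rule $a\leftarrow o_a$ for each $a\in H'$. Let $R$ consist of the formula and these definitions. Its size is $O(u^{1+\varepsilon})$.

To prove correctness, fix $M$ as in Section 5.2. For $X,Y\subseteq H'$, set the inputs as follows. For $b\in H'$, let $Pos(b)$ mean $b\in X$ and $Neg(b)$ mean $b\notin Y$. Take the other inputs from $M$. Let $v(X,Y)$ be the set of gates that are then true. By the translation of Section 4.4, $o_a$ is true exactly when $a\in\Phi'(X,Y)$.

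Let $\Phi_g,\Gamma_g,L_g$ be the objects of Section 5.1 for $\Delta_g$. Let $Y^+$ be a set of its defined atoms, and put $Y=Y^+\cap H'$. Gate atoms occur only positively, and the circuit is acyclic. Hence the fixpoints of $\Phi_g(\cdot,Y^+)$ are exactly the sets $X\cup v(X,Y)$ with $X=\Phi'(X,Y)$. Since $v$ is monotone in $X$,
$$\Gamma_g(Y^+)=\Gamma'(Y)\cup v(\Gamma'(Y),Y).$$
Iteration from the empty set gives $L_g\cap H'=L'$, and then
$$L_g=L'\cup v(L',\Gamma'(L')),\qquad\Gamma_g(L_g)=\Gamma'(L')\cup v(\Gamma'(L'),L').$$
These two sets are equal if and only if $L'=\Gamma'(L')$. So $M$ extends to a model of $\Delta_g$ exactly when $L'=\Gamma'(L')=J$, and the extension is unique.

By Lemma 20, $M$ extends to a model of $R$ if and only if $M\models T$, and it does so in only one way. Every solution satisfies $\mathrm{Units}(I)$, so $R\cup\mathrm{Units}(I)$ is a grounding. □

## 6. Limits of Grounding with Bounds

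Without monadic dependence, no polynomial in the number of live atoms bounds the size.

**Proposition 22.** *Let $\mathcal K$ be a class of structures that is not monadically dependent. There is an FO theory $T$ with bounds and one unary expansion predicate such that, for every $u\ge1$, some colouring $I$ of a member of $\mathcal K$ has the following properties.*

1. *There are exactly $u$ live atoms, and each takes both truth values among the solutions.*
2. *If $R\cup\mathrm{Units}(I)$ is a grounding, then $R$ has size $\Omega(2^u/u)$, even if it uses auxiliary atoms and definitions.*

*Proof.* Choose $\varphi(x,y)$ of unbounded VC-dimension on colourings of $\mathcal K$. With two further colours $A$ and $G$, let $T$ consist of
$$\forall x\,(P(x)\supset A(x)),\qquad\exists y\,\big(G(y)\wedge\forall x\,(A(x)\supset(P(x)\equiv\varphi(x,y)))\big).$$
Take $P^{\rm ct}=\bot$ and $P^{\rm cf}=\neg A(x)$. Interpret $A$ by a shattered set of size $u$. By choosing $G$, we can make the solutions any family of subsets of $A$. There are $2^{2^u-2}$ families that contain $\emptyset$ and $A$, and all of them satisfy the first property.

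The family described by $R\cup\mathrm{Units}(I)$ does not change if we rename the auxiliary atoms or permute the decided atoms, all of which are false. Up to such renaming, a theory $R$ of size at most $s$ is a string of $O(s)$ symbols over an alphabet of size $O(s+u)$. These theories describe at most $(s+u)^{O(s)}$ families. Describing all $2^{2^u-2}$ of them requires $s=\Omega(2^u/u)$. □

These inputs have at least $2^u$ elements, so the proposition is consistent with the polynomial size of ordinary groundings. Its first property shows that more precise bounds cannot help.

**Corollary 23.** *Consider either of the following settings.*

1. *The inputs are colourings of members of a class $\mathcal K$ of binary structures, and the expansion predicates are unary.*
2. *Arities are unrestricted, and the live graphs belong to a class $\mathcal G$ closed under subgraphs.*

*If $\mathcal K$ is monadically dependent, respectively $\mathcal G$ is nowhere dense, then every FO(ID) theory with bounds has groundings of size $|\mathrm{Units}(I)|+O(u^{1+\varepsilon})$ for every $\varepsilon>0$. Otherwise, some FO theory with bounds needs size $\Omega(2^u/u)$ in addition to its unit clauses.*

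*Proof.* Colourings of a monadically dependent class are monadically dependent. The upper bound thus follows from Proposition 9 and Theorem 10. The lower bound is Proposition 22. In the second setting it applies to $\mathcal G$ by the theorem of Adler and Adler (2014), and the live graph of each hard input is its underlying graph. □

For formulas without auxiliary atoms, $O(u^{1+\varepsilon})$ cannot be improved to $O(u)$. Example 1 with $k=2$ says that at most one of $u$ atoms is true, and this requires formula size $\Omega(u\log u)$ (Krichevskii, 1964).

## 7. Related Work

### 7.1 Methods to Reduce Grounding Size

**Bounds.** After Wittocx et al. (2010), more precise bounds were obtained by lifted unit propagation (Vaezipoor et al., 2011) and by propagation for FO(ID) (Wittocx, Denecker, & Bruynooghe, 2013). Carbonnelle (2026) computes the relevant instances by relational algebra. These methods select which instances to keep. Theorem 10 also changes how the remaining condition is expressed, which is what Example 1 requires.

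**Decomposition.** Clause splitting (Claessen & Sörensson, 2003), rule decomposition (Bichler, Morak, & Woltran, 2020) and the Datalog groundings of Zhao et al. (2024) have exponents governed by a width of the rules. They apply to all inputs, whereas we restrict the inputs and allow all theories. Body-decoupled grounding (Besin, Hecher, & Woltran, 2022) makes the exponent depend on predicate arities, but its output is a disjunctive logic program.

### 7.2 Model Checking and Structure Theory

**Model Checking.** FO model checking takes almost linear time on nowhere dense classes (Grohe, Kreutzer, & Siebertz, 2017). Dreier et al. (2026c) extend its fixed-parameter tractability to monadically dependent graph classes. Circuits for classes of bounded expansion were constructed by Pilipczuk, Siebertz, and Toruńczyk (2018) and by Toruńczyk (2020).

Encoding a run of a model checker yields a SAT instance. With the simulation of Gurevich and Shelah (1989), this already gives encodings of size $|D|^{1+\varepsilon}$, with auxiliary atoms, for FO theories with nowhere dense live graphs. Our estimate depends only on the number of live atoms, and for FO it is attained by a formula of bounded depth without auxiliary atoms. A simulation also does not provide the monotonicity that we use for definitions.

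**Techniques.** Theorem 3 is the main external ingredient. Proposition 17 is related to flip-separability (Bonnet et al., 2025) and to the almost bounded merge-width of monadically dependent classes (Dreier et al., 2026b), which also rests on Theorem 3.

The grid in Lemma 13 is an obstruction of the kind studied by Dreier et al. (2024b), and the lemma is an analogue of the packing bound of Haussler (1995). Cutting a Welzl order into intervals to obtain a cover is due to Dreier et al. (2024a). Lemma 18 adapts the composition and locality arguments of Feferman and Vaught (1959) and Gaifman (1982). Lemma 21 uses path copying from persistent data structures (Driscoll et al., 1989). The gate atoms of Section 5.3 are an instance of predicate introduction (Vennekens et al., 2007).

## 8. Conclusions

When the bound structures are monadically dependent, the number of live atoms controls grounding size. Every FO(ID) theory then has a grounding that is almost linear in this number, apart from unit clauses. In the two settings of Corollary 23, the only alternative is an exponential worst case.

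The result is asymptotic. The constants are large, the degree of the running time depends on the theory, and we have not implemented the construction. Input relations of arity three or more are handled through their encoding in the bound structure. A direct treatment of dense relations of higher arity is left for future work.
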